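# Semi-supervised Group DRO: One Inequality for Loss and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Kale and Pensia (2024) analyzed a pseudo-labeling algorithm for group distributionally robust optimization (DRO) in which some groups have no labels. Their main theorem bounds the worst-group loss and the worst-group regret, with a separate calculation for each. We give a shorter proof of the full theorem, for the same algorithm and with the same constants. It compares the output with a third benchmark, in which each group's best-in-class loss is *added* to its loss. One three-step chain bounds the regret in terms of this benchmark, and both guarantees follow by substitution. The argument also covers approximate triangle inequalities and finite samples.

**Keywords:** group DRO, pseudo-labeling, min-max regret, oracle inequalities

## 1. Introduction

A predictor that serves several populations should be accurate on each of them, including those for which labels are hard to obtain. Group DRO expresses this goal by judging a predictor on its worst group. When a group has only unlabeled examples, one can label them with a predictor trained on a related group and then solve the resulting min-max problem.

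Awasthi, Kale and Pensia (2024), henceforth AKP, determined what this substitution costs. Suppose that the loss is symmetric and obeys the triangle inequality, that every group has best-in-class loss at most $L^*$, and that the borrowed predictors have regret at most $\Delta$. Their main theorem (AKP, Theorem 2) shows that the worst-group loss and the worst-group regret are both within $2L^*+2\Delta$ of optimal. This paper makes three contributions.

1. We derive both parts of that theorem from one stronger inequality (Theorem 1). The complete proof takes a few lines in Section 4 and uses no outside result.
2. We recover AKP's extension to approximate triangle inequalities, again with their constants.
3. We apply the same inequality to their finite-sample algorithm. Our constants differ from those printed in their Theorem 11, and we show that the printed ones need correcting.

### 1.1. Related Work

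The closest work is AKP's proof in their Appendix B.1, which is the only earlier proof of the theorem that we know. It first compares true and pseudo-labeled losses on the unlabeled groups. It then runs a seven-step chain for the loss and an eight-step chain for the regret, each carrying separate maxima over labeled and unlabeled groups. Their Lemma 9 merges the two kinds of groups through mixing weights, but again uses two chains and two error terms. We keep their initial comparison (their equations (10), (11) and (21)) and reprove it. Our contribution is the intermediate benchmark, which replaces the two chains by a single short one.

The underlying techniques are classical. Crammer et al. (2008) and Ben-David et al. (2010) use triangle inequalities for expected losses to transfer guarantees between data sources. Passing to a surrogate, invoking optimality and passing back is the usual analysis of minimum distance estimators (Yatracos, 1985; Devroye and Lugosi, 2001). It yields a factor of 3 there as well, which Bousquet et al. (2019) showed to be optimal for proper density estimation.

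The regret criterion follows Agarwal and Zhang (2022). Wegel et al. (2025) analyze pseudo-labeling for multi-objective learning with Bregman losses. They assume labeled data for each task and a class containing its Bayes predictor, so their upper bounds concern a different setting.

### 1.2. Notation

Let $\mathcal G$ be a finite set of groups, each with a distribution $P_g$ on $\mathcal X\times\mathcal Y$. Fix a class $\mathcal F$ of functions $\mathcal X\to\mathcal Y$ and a loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_+$. Write

$$
L_g(f)=\mathop{\mathbf E}_{(x,y)\sim P_g}\ell(f(x),y),\qquad
L_g^*=\min_{f\in\mathcal F}L_g(f),\qquad
R_g(f)=L_g(f)-L_g^*
$$

for the loss, the best-in-class loss and the regret. Let $f_g^*$ attain $L_g^*$, and put $L^*=\max_g L_g^*$. As is implicit in AKP, expected losses are finite and the minimizers used by the algorithms exist.

### 1.3. Metrics of Interest

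The two benchmarks of AKP are

$$
\mathsf{OPT_L}=\inf_{f\in\mathcal F}\max_g L_g(f),\qquad
\mathsf{OPT_R}=\inf_{f\in\mathcal F}\max_g\big(L_g(f)-L_g^*\big).
$$

We introduce a third by reversing a sign:

$$
\mathsf{OPT}_+=\inf_{f\in\mathcal F}\max_g\big(L_g(f)+L_g^*\big).
$$

Since $L_g(f)+L_g^*=R_g(f)+2L_g^*$ and $L_g^*\le L^*$,

$$
\mathsf{OPT}_+\le \mathsf{OPT_L}+L^*
\qquad\text{and}\qquad
\mathsf{OPT}_+\le \mathsf{OPT_R}+2L^*. \tag{1}
$$

## 2. Structural Assumption

Each group is either *dense* (labeled) or *sparse* (unlabeled). We use AKP's link between the two kinds without change.

**Assumption 1.** *Every sparse group $g$ has a dense group $k$ with $R_g(f_k^*)\le\Delta$, where $\Delta\ge0$.*

## 3. The Algorithm in the Idealized Setting

In AKP's idealized setting, the learner knows $P_g$ for each dense group and only the marginal of $x$ for each sparse group. Each $f_g^*$ is unique. For every sparse $g$, the learner is also told a dense group $k$ that minimizes $L_g(f_k^*)$. We call $h_g=f_k^*$ the *teacher* of $g$. Assumption 1 then says that $L_g(h_g)\le L_g^*+\Delta$.

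**Algorithm 1 (AKP).** Give each $f\in\mathcal F$ the scores

$$
J_g(f)=
\begin{cases}
L_g(f)-L_g^* & \text{if } g \text{ is dense},\\[2pt]
\mathbf E_{x\sim P_g}\,\ell(f(x),h_g(x)) & \text{if } g\text{ is sparse},
\end{cases}
$$

and return any $\widehat f\in\operatorname{argmin}_{f\in\mathcal F}\max_g J_g(f)$.

## 4. Generalization Analysis

Inequalities (3) and (4) below are exactly AKP's main theorem. Inequality (2) is the stronger statement from which we obtain them.

**Theorem 1.** *Let $\ell$ be symmetric and satisfy the triangle inequality. Under Assumption 1, the output of Algorithm 1 satisfies*

$$
\max_g R_g(\widehat f)\le \mathsf{OPT}_+ +2\Delta. \tag{2}
$$

*In particular,*

$$
\max_g L_g(\widehat f)\le \mathsf{OPT_L}+2\Delta+2L^*\le 3\,\mathsf{OPT_L}+2\Delta, \tag{3}
$$

$$
\max_g R_g(\widehat f)\le \mathsf{OPT_R}+2\Delta+2L^*. \tag{4}
$$

**Proof.** For every group $g$ and every $f\in\mathcal F$,

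$$
|J_g(f)-L_g(f)|\le L_g^*+\Delta. \tag{5}
$$

Indeed, for dense $g$ the left side equals $L_g^*$. For sparse $g$ it is at most $L_g(h_g)\le L_g^*+\Delta$, by taking expectations in $|\ell(f(x),h_g(x))-\ell(f(x),y)|\le\ell(h_g(x),y)$.

The lower bound on $J_g$ in (5), the definition of $\widehat f$, and the upper bound on $J_g$ in (5) give, in that order,

$$
\max_g R_g(\widehat f)-\Delta
\;\le\;\max_g J_g(\widehat f)
\;=\;\min_{f\in\mathcal F}\max_g J_g(f)
\;\le\;\mathsf{OPT}_+ +\Delta .
$$

This is (2). Substituting (1) gives (4). It also gives (3), because $L_g(\widehat f)\le R_g(\widehat f)+L^*$ and $L^*\le\mathsf{OPT_L}$. ∎

**Remark 2.** The proof works because each $L_g^*$ stays inside the maximum over groups. Subtracted from the loss, it produces the regret. Added to the loss, it produces $\mathsf{OPT}_+$. The usual perturbation argument would first replace the right side of (5) by $L^*+\Delta$. That proves (3), but converting (3) into a regret bound gives $3L^*$ where (4) has $2L^*$.

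### 4.1. Lower Bounds

The short proof loses nothing in the worst case. The next result adapts the two-instance constructions of AKP's Theorems 4 and 5 so that all the constants are attained together. It is proved in Appendix A.

**Theorem 3.** *Let $r,\Delta>0$ and $\lambda\ge0$ satisfy $r+2\lambda+\Delta\le1/2$. For either the absolute loss or the zero-one loss, there are two idealized instances with a common class $\mathcal F$ that satisfy Assumption 1 and have $L^*=\lambda$, $\mathsf{OPT_R}=r$ and $\mathsf{OPT_L}=r+\lambda$. On one of them, with probability at least $1/2$, any given learner with output in $\mathcal F$ exceeds both $\mathsf{OPT_L}$ in worst-group loss and $\mathsf{OPT_R}$ in worst-group regret by at least $2\Delta+2L^*$.*

### 4.2. Approximate Triangle Inequality

AKP prove their theorem in a form that includes the squared loss (their Theorem 13). The same three steps give this form too.

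**Theorem 4.** *Let $\ell$ be symmetric, and suppose that for some $c\ge1$ we have $\ell(a,b)\le c\,(\ell(a,z)+\ell(z,b))$ for all $a,b,z\in\mathcal Y$. Under Assumption 1, the output of Algorithm 1 satisfies*

$$
\begin{aligned}
\max_g L_g(\widehat f)&\le c^2\,\mathsf{OPT_L}+c(c+1)(\Delta+L^*)\le c(2c+1)\,\mathsf{OPT_L}+c(c+1)\Delta,\\
\max_g R_g(\widehat f)&\le c^2\,\mathsf{OPT_R}+c(c+1)\Delta+(2c^2+c-1)L^*.
\end{aligned}
$$

**Proof.** In place of (5) we have

$$
L_g(f)/c-L_g^*-\Delta\;\le\; J_g(f)\;\le\; c\,\big(L_g(f)+L_g^*+\Delta\big).
$$

For dense groups this holds because $c\ge1$. For sparse groups it follows from the hypothesis applied to $f(x)$, $h_g(x)$ and $y$. Hence, for every $g$,

$$
L_g(\widehat f)/c-L_g^*-\Delta\;\le\;\max_k J_k(\widehat f)\;=\;\min_{f\in\mathcal F}\max_k J_k(f)\;\le\; c\,(\mathsf{OPT}_+ +\Delta).
$$

Thus $R_g(\widehat f)\le c^2\,\mathsf{OPT}_+ +c(c+1)\Delta+(c-1)L^*$. Now substitute (1) as before. ∎

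## 5. Finite Sample Analysis

The proof of Theorem 1 uses the scores only through (5), so it also applies to scores computed from data. Suppose that $|\mathcal G|\ge2$ and that each group has a labeled sample $S_g$ and an unlabeled sample $U_g$, all drawn independently. Let $\widehat L_g$ denote the average loss on $S_g$.

**Assumption 2 (Uniform convergence).** *There are known numbers $\gamma_g,\tau_g\in[0,1]$ such that, with probability at least $1-\delta$, for all $g$ and all $f,f'\in\mathcal F$,*

$$
|\widehat L_g(f)-L_g(f)|\le\gamma_g,\qquad
\Big|\mathop{\mathbf E}_{x\sim U_g}\ell(f(x),f'(x))-\mathop{\mathbf E}_{x\sim P_g}\ell(f(x),f'(x))\Big|\le\tau_g .
$$

We measure how much the other groups can help $g$ by

$$
D_g=\min_{k\ne g}\ \sup\{R_g(f): f\in\mathcal F,\ R_k(f)\le2\gamma_k\}.
$$

This is the least admissible value of the quantity that AKP write as $\min_{k\neq g}\Delta_g(k,2\gamma_k)$.

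**Algorithm 2 (AKP's Algorithms 2 and 3, with parameter $\epsilon$).**

1. For each $g$, let $\widetilde f_g$ minimize $\widehat L_g$ over $\mathcal F$. Then let $h_g$ minimize $\widehat L_g$ over $\{\widetilde f_k:k\ne g\}$.
2. Put $A_g=\widehat L_g(\widetilde f_g)+3\gamma_g$ and $B_g=\widehat L_g(h_g)+\epsilon+\tau_g$.
3. If $A_g<B_g$, set $J_g(f)=\widehat L_g(f)-\widehat L_g(\widetilde f_g)$. Otherwise set $J_g(f)=\mathbf E_{x\sim U_g}\ell(f(x),h_g(x))$.
4. Return any $\widehat f\in\operatorname{argmin}_{f\in\mathcal F}\max_gJ_g(f)$.

The following guarantee is proved in Appendix B.1.

**Theorem 5.** *Let $\ell$ be symmetric, satisfy the triangle inequality and take values in $[0,1]$. Let $\epsilon,\delta\in(0,1)$. Suppose that Assumption 2 holds and that $|S_g|\ge\ln(2|\mathcal G|^2/\delta)/(2\epsilon^2)$ for every $g$. With probability at least $1-2\delta$, the output of Algorithm 2 satisfies (2), (3) and (4) with $\Delta$ replaced by*

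$$
M=\max_g\,\min\{4\gamma_g,\ D_g+\tau_g+2\epsilon\}.
$$

**Remark 6.** Our additive error is $2L^*+2M$ for both criteria. AKP's Theorem 11 states $2L^*+M'$ for the loss and $L^*+M'$ for the regret, where $M'$ is $M$ with $4\epsilon$ in place of $2\epsilon$. Appendix B.2 gives a counterexample to those constants. Theorem 5 shows that their statement holds once its additive errors are doubled.

## 6. Conclusion and Future Work

The loss and regret guarantees for semi-supervised group DRO both follow from one comparison with $\mathsf{OPT}_+$. The comparison applies to any scores that approximate the loss of each group $g$ to within $L_g^*+\Delta$. We have not revisited AKP's separate result for the squared loss over convex classes, which relies on Hilbert space projections. Since Theorem 3 restricts the output to $\mathcal F$, a natural next question is how far improper learners can reduce the constants.

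## References

A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. In *Proc. 35th Conference on Learning Theory (COLT)*, 2022.

P. Awasthi, S. Kale, and A. Pensia. Semi-supervised group DRO: Combating sparsity with unlabeled data. In *Proc. 35th International Conference on Algorithmic Learning Theory (ALT)*, PMLR 237:125–160, 2024.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *Proc. 32nd Conference on Learning Theory (COLT)*, 2019.

K. Crammer, M. Kearns, and J. Wortman. Learning from multiple sources. *Journal of Machine Learning Research*, 9:1757–1774, 2008.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

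T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.

## Appendix A. Proof of Theorem 3

First take $\mathcal X=\mathcal G=\{1,2,3\}$, $\mathcal Y=[0,1]$ and the absolute loss. Group $g$ is concentrated on $x=g$. Groups 1 and 2 are dense and have label $0$. Group 3 is sparse and has label $\frac12+\sigma(\lambda+\Delta)$, where the sign $\sigma\in\{+1,-1\}$ selects the instance.

Put $b=r+2\lambda+\Delta\le\frac12$. The class $\mathcal F$ consists of the six functions below. As a set, it does not depend on $\sigma$.

| $f$ | $f(1)=L_1(f)$ | $f(2)=L_2(f)$ | $f(3)-\frac12$ | $L_3(f)$ |
|---|---|---|---|---|
| $p_1$ | $0$ | $1$ | $0$ | $\lambda+\Delta$ |
| $p_2$ | $1$ | $0$ | $0$ | $\lambda+\Delta$ |
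| $u_\sigma$ | $1$ | $1$ | $\sigma\Delta$ | $\lambda$ |
| $u_{-\sigma}$ | $1$ | $1$ | $-\sigma\Delta$ | $\lambda+2\Delta$ |
| $v_\sigma$ | $r$ | $r$ | $\sigma b$ | $r+\lambda$ |
| $v_{-\sigma}$ | $r$ | $r$ | $-\sigma b$ | $r+3\lambda+2\Delta$ |

The unique minimizers for the three groups are $p_1$, $p_2$ and $u_\sigma$, so $L^*=\lambda$. In both instances we name $p_1$ as the teacher of group 3, where its regret is $\Delta$.

The function $v_\sigma$ has worst-group loss $r+\lambda$ and worst-group regret $r$. For $v_{-\sigma}$, both numbers are larger by exactly $2\lambda+2\Delta$. Each remaining function has loss and regret $1$ on some dense group, and $1\ge2b\ge r+3\lambda+2\Delta$. Hence $v_\sigma$ attains both optima, and every other function misses both by at least $2\lambda+2\Delta$.

The learner's input is the same in the two instances. For one of the signs, it therefore returns $v_\sigma$ with probability at most $1/2$.

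For the zero-one loss, append to $x$ a coordinate $t$ uniform on $[0,1]$, and replace each label or prediction $a$ by $\mathbf 1\{t\le a\}$. The replacements of $a$ and $a'$ disagree with probability $|a-a'|$, so all expected losses are unchanged. The learner's input still does not depend on $\sigma$. ∎

## Appendix B. Proofs from Section 5

### B.1. Proof of Theorem 5

For $k\ne g$, the function $\widetilde f_k$ is independent of $S_g$. Hoeffding's inequality therefore gives

$$
\Pr\big[\,|\widehat L_g(\widetilde f_k)-L_g(\widetilde f_k)|>\epsilon\,\big]\le2e^{-2|S_g|\epsilon^2}\le\delta/|\mathcal G|^2 .
$$

With probability at least $1-2\delta$, none of these deviations occurs and the bounds of Assumption 2 hold. We work on this event. It suffices to verify (5) with $M$ in place of $\Delta$.

If $A_g<B_g$, then $|J_g(f)-L_g(f)|\le\gamma_g+\widehat L_g(\widetilde f_g)\le A_g$. Otherwise, the triangle inequality gives $|J_g(f)-L_g(f)|\le\tau_g+L_g(h_g)\le B_g$. In both cases,

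$$
|J_g(f)-L_g(f)|\le\min\{A_g,B_g\}.
$$

Every group $k$ satisfies $\widehat L_k(\widetilde f_k)\le\widehat L_k(f_k^*)\le L_k^*+\gamma_k$, and hence $R_k(\widetilde f_k)\le2\gamma_k$. It follows that

$$
A_g\le L_g^*+4\gamma_g,\qquad
B_g\le\min_{k\ne g}L_g(\widetilde f_k)+\tau_g+2\epsilon\le L_g^*+D_g+\tau_g+2\epsilon .
$$

Thus $\min\{A_g,B_g\}\le L_g^*+M$, as required. ∎

### B.2. The Constants in Remark 6

Take the absolute-loss instance of Appendix A with a fixed sign $\sigma$, and move $v_{-\sigma}(3)$ toward $\frac12$ by $\Delta/4$. This leaves $L^*$, $\mathsf{OPT_L}$ and $\mathsf{OPT_R}$ unchanged.

All three distributions are point masses, so Assumption 2 holds for any choice of parameters and any positive sample sizes. Choose $\gamma_1=\gamma_2=0$, $\gamma_3=1$, all $\tau_g=0$, and $\epsilon=\Delta/8$. The value $\gamma_3=1$ is conservative, but AKP's hypotheses allow it. Then $D_3=\Delta$ and $M'=3\Delta/2$.

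For $g=1,2$ we have $A_g=0<B_g$, while $A_3\ge3>B_3$. Algorithm 2 therefore uses the true labels on groups 1 and 2 and the pseudo-label $\frac12$ on group 3. Its objective equals $b-\Delta/4$ at $v_{-\sigma}$, equals $b$ at $v_\sigma$, and equals $1$ elsewhere, so it returns $v_{-\sigma}$.

The worst-group loss and regret of this function each exceed their optimum by $2\lambda+7\Delta/4$. This is larger than $2L^*+M'=2\lambda+3\Delta/2$, and hence also larger than $L^*+M'$. ∎
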